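# Closedness conditions for Lagrange and Fenchel-Lagrange duality through a single separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** For cone constrained convex problems in locally convex spaces, Boţ, Grad and Wanka characterized stable strong Lagrange and Fenchel-Lagrange duality by closedness conditions and deduced strong duality from lower-semicontinuity conditions. We obtain these four theorems by separating, once, a product of two epigraphs from a polytope. No biconjugate and no separation in the dual space is needed. We assume that the objective function is proper, convex, lower-semicontinuous and finite at some feasible point, and that the epigraph of the constraint function over the constraint set is closed and convex. This closedness is implicit in the original proof, and an example shows that it cannot be omitted.

**Keywords.** Stable strong duality, Lagrange dual, Fenchel-Lagrange dual, epigraphs, strict separation

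## 1 Introduction

A convex optimization problem may have a duality gap, and its dual may have no optimal solution. Conditions of closedness type exclude both defects without asking for interior points. Boţ, Grad and Wanka [2, Theorems 5 and 7] showed that strong Lagrange duality, respectively strong Fenchel-Lagrange duality, holds for every linear perturbation of the objective function exactly when a certain set built from epigraphs of conjugates is weak* closed. They also gave weaker conditions that suffice for the unperturbed problem [2, Theorems 6 and 8]. As they point out, the first of these results is essentially due to Jeyakumar, Song, Dinh and Lee [7]. The proofs in [2] rest on four earlier theorems on composed convex functions and on four lemmas that translate their hypotheses.

The shortest earlier proof known to us uses a perturbation function $\Phi$ (see [1], [3] and [5]). The Fenchel-Moreau theorem, applied to $\Phi$, identifies the conjugate of $p\mapsto\inf_{y^*}\Phi^*(p,y^*)$. One checks that this marginal function is convex and that its lower-semicontinuous hull is proper, and applies the Fenchel-Moreau theorem a second time, in the weak* dual. Finally $\Phi^*$ is computed for each dual problem. Another route, followed for linear constraint maps by Dinh, Goberna and Volle [6, Lemmas 5-8], separates in the dual space, treats vertical and non-vertical hyperplanes separately, and then uses the formula for the conjugate of a sum.

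Both routes lead to a closure formula, which in our setting is (5) below. Neither this formula nor its consequences are new. Our contribution is a direct proof of it, which consists of one separation in the primal space and a few substitutions in the resulting inequality. The starting point is the textbook construction of an affine minorant by separating a point from an epigraph, combined with the usual device of duplicating the variable. We replace the point by a polytope adapted to a given weak* neighborhood. The reduction of weak* density to finitely many test vectors is familiar from Helly's lemma and Goldstine's theorem. A single primal separation also occurs in [6, Theorem 1], where it yields a different criterion, concerning a cone in the primal space.

Section 2 fixes the setting and makes explicit a closedness assumption that [2] uses without listing it. Section 3 contains the separation argument and the results on Lagrange duality, and Section 4 those on Fenchel-Lagrange duality. After the conclusions, an appendix applies the same argument to Fenchel duality. All references to [2] concern the preprint.

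## 2 Preliminaries

Let $X$ and $Y$ be nontrivial real locally convex spaces. Their continuous duals $X^*$ and $Y^*$ carry the weak* topologies. Thus the sets
$$\{q\in X^*: |\langle q-p,w_i\rangle|<1,\ i=1,\dots,n\},\qquad n\ge1,\ w_1,\dots,w_n\in X,$$
form a base of neighborhoods of $p\in X^*$. The only result on which our duality proofs rely is the following form of the Hahn-Banach theorem (see [8, Section 1.1]).

**Strict separation theorem.** *Given two disjoint non-empty convex subsets of a locally convex space, the first closed and the second compact, there is a continuous linear functional whose supremum over the first is smaller than its infimum over the second.*

Let $C\subseteq Y$ be a non-empty closed convex cone and $C^*=\{\lambda\in Y^*:\langle\lambda,y\rangle\ge0\ \forall y\in C\}$. We write $y\le_C y'$ for $y'-y\in C$. We put $Y^\bullet=Y\cup\{\infty\}$, where $\infty$ lies above every element of $Y$ and below none. For $g:X\to Y^\bullet$ and $\lambda\in C^*$, the function $\lambda g$ equals $\langle\lambda,g(x)\rangle$ on $\operatorname{dom}(g)=g^{-1}(Y)$ and $+\infty$ elsewhere, also when $\lambda=0$. For $k:X\to\overline{\mathbb R}$ and $U\subseteq X$ we set
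$$k_U^*(p)=\sup_{x\in U}\{\langle p,x\rangle-k(x)\},\qquad k^*=k_X^*.$$
Hence $k_U^*=(k+\delta_U)^*$, where $\delta_U$ is the indicator function of $U$.

The primal problem is
$$(P)\qquad\inf_{x\in D}f(x),\qquad D=\{x\in U: g(x)\in-C\}.$$
As in [2], $U\subseteq X$ is convex, $f:X\to\overline{\mathbb R}$ is proper, convex and lower-semicontinuous, $g:X\to Y^\bullet$ is convex with respect to $\le_C$, and there is a point
$$x_0\in D\cap\operatorname{dom}(f),$$
which we fix. The set
$$\Gamma=\{(u,y)\in U\times Y: g(u)\le_C y\}$$
is then convex. **We assume throughout that $\Gamma$ is closed.**

The next statement serves only to compare this assumption with those of [2]. Given a closed convex cone $K$ in a locally convex space $Z$, a map $H:X\to Z^\bullet$ is *$K$-lower-semicontinuous* if, for all $x\in X$, all $b\in Z$ with $b\le_K H(x)$ and all neighborhoods $V$ of $0$ in $Z$, it maps some neighborhood of $x$ into $(b+V+K)\cup\{\infty\}$.

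**Proposition 1.** *The set $\Gamma$ is closed in each of the following cases.*

*(a) The cone $K=\{0\}\times C$ is closed in $Z=X\times Y$, and the map $H$ equal to $(0,g(x))$ on $U\cap\operatorname{dom}(g)$ and to $\infty$ elsewhere is $K$-lower-semicontinuous.*

*(b) $U$ is closed, $C\ne Y$ and $g$ is $C$-lower-semicontinuous.*

*(c) $U$ is closed and $\lambda g$ is lower-semicontinuous for every $\lambda\in C^*$.*

**Proof.** Consider any closed convex cone $K\neq Z$ and any $K$-lower-semicontinuous map $H$. Take a net $(x_j,z_j)\to(x,z)$ in $X\times Z$ with $H(x_j)\le_K z_j$, and let $b\in Z$ satisfy $b\le_K H(x)$. For every neighborhood $V$ of $0$ we eventually have $z_j\in b+V+K$, so $z\in b+V+V+K$. Since $K$ is closed, $b\le_K z$. If $H(x)=\infty$, this holds for all $b\in Z$, contradicting $K\ne Z$. Hence we may take $b=H(x)$, and $\{(x,z)\in X\times Z:H(x)\le_K z\}$ is closed. This gives (a) and, applied to $g$ and $C$, also (b).

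In case (c), the bipolar theorem for $C$ shows that $\Gamma$ is the intersection of the closed sets $\{(u,y)\in U\times Y:(\lambda g)(u)\le\langle\lambda,y\rangle\}$, $\lambda\in C^*$. □

*Remark 1.* Case (a) is what the proofs in [2] require, because they apply Theorems 1-4 of that paper to this $K$ and this $H$. The list of hypotheses on $(P)$ in [2] does not ask $U$ to be closed, and Example 1 will show that the theorems fail if the list is read literally. Case (c) covers the variant mentioned in [2, Remark 6].

The Lagrange and Fenchel-Lagrange duals of $(P)$ are
$$(D^L)\quad\sup_{\lambda\in C^*}\inf_{x\in U}[f(x)+(\lambda g)(x)],\qquad\qquad (D^{FL})\quad\sup_{\lambda\in C^*,\,\beta\in X^*}\{-f^*(\beta)-(\lambda g)_U^*(-\beta)\}.$$
Optimal values are denoted by $v(\cdot)$, and "max" stands for an attained supremum, possibly equal to $-\infty$. *Strong duality* means that the dual value is attained and equals $v(P)$. It is *stable* if it holds with $f-p$ in place of $f$ for every $p\in X^*$. Put
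$$\psi(p)=f_D^*(p)=-\inf_{x\in D}[f(x)-\langle p,x\rangle],\qquad \eta(p)=\inf_{\lambda\in C^*}(f+\lambda g)_U^*(p),$$
so that $v(P)=-\psi(0)$ and $v(D^L)=-\eta(0)$.

For $\lambda\in C^*$ we have $\lambda g\le0$ on $D$, and the supremum of a sum is at most the sum of the suprema. This gives weak duality: for all $p,\beta\in X^*$ and $\lambda\in C^*$,
$$\psi(p)\le\eta(p)\le(f+\lambda g)_U^*(p)\le f^*(\beta)+(\lambda g)_U^*(p-\beta).\tag{1}$$
Evaluating at $x_0$ shows that none of the conjugates in (1) takes the value $-\infty$. The sets considered in [2] are
$$E^L=\bigcup_{\lambda\in C^*}\operatorname{epi}\big((f+\lambda g)_U^*\big),\qquad E^{FL}=\operatorname{epi}(f^*)+\bigcup_{\lambda\in C^*}\operatorname{epi}\big((\lambda g)_U^*\big).$$
A pair $(p,r)$ belongs to $E^{FL}$ exactly when the last member of (1) is at most $r$ for some $\beta\in X^*$ and $\lambda\in C^*$. Therefore
$$E^{FL}\subseteq E^L\subseteq\operatorname{epi}(\eta)\subseteq\operatorname{epi}(\psi).\tag{2}$$
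The last set is closed, since $\psi$ is a supremum of continuous affine functions.

## 3 Lagrange duality

Everything follows from the density of the first set in (2) in the last one.

**Lemma 1.** *Let $p\in X^*$ and $r\in\mathbb R$ satisfy $\psi(p)<r$. Then every neighborhood of $p$ contains some $q$ with $(q,r)\in E^{FL}$.*

**Proof.** Take a basic neighborhood of $p$, given by $w_1,\dots,w_n\in X$. The affine function $a(x)=\langle p,x\rangle-r$ satisfies $a<f$ on $D$. In particular $d=f(x_0)-a(x_0)>0$. Consider the polytope
$$Q=\operatorname{co}\{0,\ x_0,\ x_0\pm dw_1,\ \dots,\ x_0\pm dw_n\}.$$
In $X\times\mathbb R\times X\times Y$, the closed convex set $\operatorname{epi}(f)\times\Gamma$ does not meet the compact convex set $\{(z,a(z),z,0):z\in Q\}$, since a common point would give $z\in D$ and $f(z)\le a(z)$. Strict separation provides $\beta,\gamma\in X^*$, $\mu\in\mathbb R$ and $\lambda\in Y^*$ such that, with $q=\beta+\gamma$,
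$$\langle\beta,x\rangle-\mu t+\langle\gamma,u\rangle-\langle\lambda,y\rangle<\langle q,z\rangle-\mu a(z)\tag{3}$$
for all $(x,t)\in\operatorname{epi}(f)$, $(u,y)\in\Gamma$ and $z\in Q$.

As $x_0\in D$, we may take $x=u=x_0$, $t=f(x_0)=a(x_0)+d$ and any $y\in C$. This gives
$$\langle q-\mu p,\,x_0-z\rangle<\mu d+\langle\lambda,y\rangle\qquad\forall y\in C\ \ \forall z\in Q.\tag{4}$$
For $z=x_0$, (4) shows that $\lambda$ is bounded below on the cone $C$, so $\lambda\in C^*$. Taking also $y=0$ gives $\mu>0$, and we rescale the functional so that $\mu=1$. For $y=0$ and $z=x_0\pm dw_i$, (4) now yields $|\langle q-p,w_i\rangle|<1$. Thus $q$ lies in the given neighborhood.

Finally, put $z=0$, $t=f(x)$ and $y=g(u)$ in (3), and take the supremum over $x\in\operatorname{dom}(f)$ and $u\in U\cap\operatorname{dom}(g)$. We obtain $f^*(\beta)+(\lambda g)_U^*(\gamma)\le r$, that is, $(q,r)\in E^{FL}$. □

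Every point of $\operatorname{epi}(\psi)$ is a limit of points $(p,r)$ with $\psi(p)<r$. Hence Lemma 1 and (2) give
$$\operatorname{cl}(E^{FL})=\operatorname{cl}(E^L)=\operatorname{epi}(\psi).\tag{5}$$

*Remark 2.* Each generator of $Q$ has one task. The point $x_0$ rules out a vertical hyperplane, the points $x_0\pm dw_i$ keep the slope $q$ near $p$, and the origin gives the bound $r$.

We come to the characterization of stable strong duality, [2, Theorem 5].

**Theorem 1.** *Under the assumptions of Section 2, the set $E^L$ is closed if and only if*
$$\inf_{x\in D}[f(x)-\langle p,x\rangle]=\max_{\lambda\in C^*}\inf_{x\in U}[f(x)+(\lambda g)(x)-\langle p,x\rangle]\qquad\forall p\in X^*.$$

**Proof.** By (1), the equality holds at $p$ exactly when $(f+\lambda g)_U^*(p)\le\psi(p)$ for some $\lambda\in C^*$. This is automatic if $\psi(p)=+\infty$. Otherwise it says that $(p,r)\in E^L$ for all $r\ge\psi(p)$. So the equality holds for all $p$ exactly when $E^L=\operatorname{epi}(\psi)$, which by (5) means that $E^L$ is closed. □

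The condition used in [2, Theorem 6] for the unperturbed problem is

$(CQD^L)$ $\quad\eta$ is lower-semicontinuous and the infimum defining $\eta(0)$ is attained.

Only the semicontinuity at the origin matters.

**Theorem 2.** *Under the assumptions of Section 2, $v(P)=v(D^L)$ if and only if $\eta$ is lower-semicontinuous at $0$. In particular, $(CQD^L)$ implies strong duality between $(P)$ and $(D^L)$.*

**Proof.** If $\eta(0)=\psi(0)$, then $\eta$ is lower-semicontinuous at $0$, because $\psi$ is and $\eta\ge\psi$. Otherwise choose $r$ with $\psi(0)<r<\eta(0)$. By Lemma 1 and (2), every neighborhood of $0$ contains some $q$ with $\eta(q)\le r$, so $\eta$ is not lower-semicontinuous at $0$. Finally, the infimum defining $\eta(0)$ is attained precisely at the optimal solutions of $(D^L)$. □

The closedness of $\Gamma$ cannot be dropped, even in the plane.

*Example 1.* Let $X=\mathbb R^2$, $Y=\mathbb R$, $C=[0,+\infty)$, $f(x)=|x_1-1|$ and $g(x)=x_2$. Take for $U$ the convex set
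$$W=\big(\mathbb R\times(0,+\infty)\big)\cup\{(0,0)\}.$$
All the hypotheses listed for $(P)$ in [2] hold. We have $D=\{(0,0)\}$ and $v(P)=1$. For $\lambda\ge0$,

- $f^*(\beta)=\beta_1$ if $|\beta_1|\le1$ and $\beta_2=0$,
- $(\lambda g)_U^*(\gamma)=0$ if $\gamma_1=0$ and $\gamma_2\le\lambda$,
- $(f+\lambda g)_U^*(p)=p_1$ if $|p_1|\le1$ and $p_2\le\lambda$,

and these functions equal $+\infty$ elsewhere. Hence
$$E^{FL}=E^L=\operatorname{epi}(\eta)=\{(p,r):|p_1|\le1,\ r\ge p_1\}$$
is closed, and $\eta(0)=0$ is attained at $\lambda=0$. Nevertheless $v(D^L)=0<v(P)$. □

## 4 Fenchel-Lagrange duality

Since Lemma 1 was proved for $E^{FL}$, no further separation is needed. We begin again with the stable case, [2, Theorem 7].

**Theorem 3.** *Under the assumptions of Section 2, the set $E^{FL}$ is closed if and only if*
$$\inf_{x\in D}[f(x)-\langle p,x\rangle]=\max_{\lambda\in C^*,\,\beta\in X^*}\{-f^*(\beta)-(\lambda g)_U^*(p-\beta)\}\qquad\forall p\in X^*.$$

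**Proof.** By (1), the equality holds at $p$ exactly when $f^*(\beta)+(\lambda g)_U^*(p-\beta)\le\psi(p)$ for some $\beta\in X^*$ and $\lambda\in C^*$. As in Theorem 1, this is true for all $p$ exactly when $E^{FL}=\operatorname{epi}(\psi)$, and (5) applies. □

The condition of [2, Theorem 8] is

$(CQD^{FL})$ $\quad\eta$ is lower-semicontinuous and
$$f^*(\beta)+(\lambda g)_U^*(-\beta)\le\eta(0)\quad\text{for some }\beta\in X^*,\ \lambda\in C^*.\tag{6}$$

**Theorem 4.** *Under the assumptions of Section 2, strong duality holds between $(P)$ and $(D^{FL})$ if and only if $\eta$ is lower-semicontinuous at $0$ and (6) is satisfied. In particular, it holds under $(CQD^{FL})$.*

**Proof.** Strong duality means that, for $p=0$ and some $\beta$ and $\lambda$, all the inequalities in (1) are equalities. By Theorem 2, the first is an equality exactly when $\eta$ is lower-semicontinuous at $0$. Equality in the other two is (6). □

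*Remark 3.* In Example 1 the set $E^{FL}$ is closed and $(CQD^{FL})$ holds with $\beta=0$ and $\lambda=0$, yet $v(D^{FL})=0<v(P)$. So Theorems 3 and 4 also fail without the closedness of $\Gamma$.

The same example explains why Proposition 1(b) excludes the degenerate cone $C=Y$, for which every map is $C$-lower-semicontinuous. Take $C=Y=\mathbb R$ and $U=X$, let $g$ be $0$ on $W$ and $\infty$ elsewhere, and add $\delta_{\mathbb R\times\{0\}}$ to $f$. Then $E^{FL}$, $v(P)$ and $v(D^{FL})$ are unchanged, so the conclusion of Theorem 3 fails. The other three theorems are trivial for $C=Y$, since then $C^*=\{0\}$ and $\eta=\psi$.

*Remark 4.* In [2] the conditions first appear in a longer form, which Lemmas 1-4 there reduce to the form used above. We do not depend on those lemmas. The longer form requires $\operatorname{cl}(T)\cap S=T\cap S$, where
$$S=X^*\times\{0\}\times\{0\}\times\mathbb R\subseteq X^*\times X^*\times Y^*\times\mathbb R.$$
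Here $T$ consists of the quadruples $(p,b,c,r)$ such that $(p,r)$ lies in $E^L$, $E^{FL}$ or $\operatorname{epi}(\eta)$, respectively, when these are formed using only the multipliers $\lambda\in C^*\cap(C^*-c)$.

The continuous projection $(p,b,c,r)\mapsto(p,0,0,r)$ onto the closed subspace $S$ maps $T$ into $T\cap S$. Hence $\operatorname{cl}(T)\cap S=\operatorname{cl}(T\cap S)$, and the requirement says that $E^L$, $E^{FL}$ or $\operatorname{epi}(\eta)$ is closed. The remaining part of the longer form of $(CQD^{FL})$ asks that $(0,r)\in E^{FL}$ for all real $r\ge\eta(0)$, which is (6).

## 5 Conclusions

For problems whose constraint epigraph $\Gamma$ is closed, as the original proof also requires, Theorems 5-8 of [2] follow from weak duality and the single inequality (3). Compared with the perturbation proof, the argument dispenses with both applications of the Fenchel-Moreau theorem, with the convexity and properness checks for the marginal function, and with the identification of the dual of $X^*$. The case of a vertical hyperplane, which the usual proof of the Fenchel-Moreau theorem must treat separately, never arises.

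## 6 Appendix: Fenchel duality

The appendix of [2] quotes two companion results of Boţ and Wanka [4]. The same polytope proves them. Let $f:X\to\overline{\mathbb R}$ and $h:Y\to\overline{\mathbb R}$ be proper, convex and lower-semicontinuous, let $A:X\to Y$ be linear and continuous, and assume now that $x_0\in\operatorname{dom}(f)$ and $Ax_0\in\operatorname{dom}(h)$. Put
$$\theta(p)=\inf_{y^*\in Y^*}\{f^*(p-A^*y^*)+h^*(y^*)\},$$
$$E^F=\{(p,r)\in X^*\times\mathbb R: f^*(p-A^*y^*)+h^*(y^*)\le r\ \text{ for some }y^*\in Y^*\}.$$
In the notation of [2], $\theta=f^*\Box A^*h^*$ and $E^F=\operatorname{epi}(f^*)+(A^*\times\operatorname{id}_{\mathbb R})(\operatorname{epi}(h^*))$.

**Theorem 5.** *Under these assumptions, the equality*
$$\inf_{x\in X}[f(x)+h(Ax)-\langle p,x\rangle]=\max_{y^*\in Y^*}\{-f^*(p-A^*y^*)-h^*(y^*)\}$$
*holds for all $p\in X^*$ if and only if $E^F$ is closed. It holds for $p=0$ if $\theta$ is lower-semicontinuous at $0$ and $(0,r)\in E^F$ for all real $r\ge\theta(0)$.*

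**Proof.** Let now $\psi=(f+h\circ A)^*$. The definitions give $E^F\subseteq\operatorname{epi}(\theta)\subseteq\operatorname{epi}(\psi)$. Given $r>\psi(p)$ and $w_1,\dots,w_n\in X$, define $a$ and $Q$ as in Lemma 1, with $d=f(x_0)+h(Ax_0)-a(x_0)>0$.

The closed convex set $\{(x,y,t):f(x)+h(y)\le t\}$ does not meet the compact convex set $\{(z,Az,a(z)):z\in Q\}$. Separating them gives $\beta\in X^*$, $y^*\in Y^*$ and $\mu\in\mathbb R$ such that, with $q=\beta+A^*y^*$,
$$\langle\beta,x\rangle+\langle y^*,y\rangle-\mu t<\langle q,z\rangle-\mu a(z)$$
whenever $f(x)+h(y)\le t$ and $z\in Q$. At $(x,y,t)=(x_0,Ax_0,a(x_0)+d)$ this reads $\langle q-\mu p,x_0-z\rangle<\mu d$. The choice $z=x_0$ gives $\mu>0$, so we may assume $\mu=1$. The choices $z=x_0\pm dw_i$ then give $|\langle q-p,w_i\rangle|<1$. Taking $z=0$ in the displayed inequality yields $f^*(\beta)+h^*(y^*)\le r$, that is, $(q,r)\in E^F$.

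Thus Lemma 1 holds with $E^F$ in place of $E^{FL}$. Consequently $\operatorname{cl}(E^F)=\operatorname{epi}(\psi)$, and the first assertion follows as in Theorem 1. If $\theta$ is lower-semicontinuous at $0$, then $\theta(0)=\psi(0)$ as in Theorem 2. When this value is finite, $(0,\theta(0))\in E^F$ provides an optimal $y^*$. When it is $+\infty$, every $y^*$ is optimal. □
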